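# The Price of a Fixed Embedding in Clustering Mixtures of Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Jedra, Proutière and Yun cluster trajectories of unknown Markov chains by mapping each one to Euclidean space and running spectral clustering. They ask whether the resulting requirement on the trajectory length $H$ is intrinsic to Euclidean embeddings. We prove a lower bound for all embeddings, including nonlinear and randomized ones, and ones tuned on a bounded number of labelled trajectories. For two chains with $S$ states, mixing time $\tau$ and stationary KL divergence $D$, the cluster centres stand out from the noise in the worst case only if $H\gtrsim (S+\tau\sqrt S)/D$. With known kernels, $H\asymp\tau/D$ suffices. Well below our threshold, $k$-means on the embedded points fails even with arbitrarily many trajectories. An embedding tuned on one trajectory per chain attains the bound up to logarithms. A parameter-free embedding attains it up to constants when $\tau=O(1)$ or $\tau\gtrsim S$.

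## 1 INTRODUCTION

In a **Mixture of Markov Chains (MMC)**, each of $T$ trajectories of length $H$ comes from one of several unknown chains, and the task is to group the trajectories by source. Kausik et al. (2023) gave conditions for exact clustering. Lee et al. (2026) identified the stationary KL divergence $\mathcal D_\pi$ as the measure of difficulty and proposed a two-stage algorithm. Its Stage I applies spectral clustering to the $L$-embedding, an estimate of $\mathrm{diag}(\pi)^{1/2}P$. Its Stage II refines the clusters by likelihood.

Their guarantee for Stage I needs $H$ to exceed $S/\Delta_W^2$, where $\Delta_W$ is the distance between the embedded chains. This can be of order $S^2/\mathcal D_\pi$, although their lower bound does not involve $S$. In their second future direction, they ask whether such a dependence, for this or any other Euclidean embedding, is fundamental or comes from the design. This suggests two questions. *(i) How short can trajectories be if the best possible embedding is used? (ii) Which embedding achieves this length?*

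To our knowledge, neither has been answered. Khalifa (2026) proves consistency for clustering with edit distances when the chains are fixed. Wolfer and Kontorovich (2021) and Bensimon et al. (2026) give lower bounds for estimating a kernel from one trajectory, but a good embedding need not estimate the kernel. Vankadara et al. (2021) construct well-separated mixtures on which kernel $k$-means fails, and Ben-David et al. (2002) bound the power of arbitrary embeddings in supervised learning. These results give no threshold on $H$.

**Contributions.**

*(a)* We prove that every embedding tuned on $r$ trajectories per chain needs $HD+\tau\gtrsim(S+\tau\sqrt S)/\sqrt{r+1}$ (Section 3). For bounded $r$, this exceeds the length that suffices with known kernels by a factor of order $S/\tau+\sqrt S$.

*(b)* We introduce a parameter-free *dyadic count embedding* that works once $HD\gtrsim S\sqrt\tau+\tau\sqrt S$, with no condition on $\pi_{\min}$ (Section 4.1).

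*(c)* We show that the lower bound is tight up to logarithms for every $\tau$ when $r=1$, and for $r$ up to order $S^2$ when $\tau=O(1)$ (Section 4.2).

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean or operator norm. The constants $C$ (large), $c_0$ (small), and those hidden in $\lesssim,\gtrsim,\asymp$ are universal. The notation $\widetilde\Theta$ also hides powers of $\log(S\tau/D)$.

## 2 PROBLEM SETTING

**Instances.** For an integer $\tau\ge1$, let $\mathcal C(S,\tau,D)$ be the set of pairs $(P,Q)$ of ergodic kernels on $[S]$ with the following properties.

1. Both have mixing time at most $\tau$, at total variation level $1/4$.
2. Entrywise, $P/3\le Q\le 3P$ and $\pi_P/3\le\pi_Q\le3\pi_P$.
3. We have $\sum_s\pi_P(s)\,\mathrm{KL}(P(s,\cdot),Q(s,\cdot))\ge D$, and likewise with $P$ and $Q$ exchanged.

These instances satisfy both assumptions of Lee et al., with $\eta_p=\eta_\pi=3$ and $\mathcal D_\pi\ge D$. The learner observes $T/2$ independent stationary trajectories of length $H\ge2$ from each chain. The number of misclassified trajectories, up to swapping the labels, is $E_T$.

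**Definition 2.1 (Calibrated Embeddings).** An *embedding* is any map $\psi:[S]^H\to\mathbb R^m$, for any $m$. It is *$r$-calibrated* if it is chosen as a function of $(S,H,\tau,D)$, a random seed, and $r$ labelled *pilot* trajectories from each chain. The pilots have length $H$ and are independent of the data to be clustered.

The $L$-embedding is $0$-calibrated. So are the feature map of any positive semidefinite kernel on trajectories and any random sketch of such a map.

**Signal and noise.** Let $m_P=\mathbb E_P\psi$, and define
$$\Delta=\|m_P-m_Q\|,\qquad \sigma^2=\|\mathrm{Cov}_P\,\psi\|\vee\|\mathrm{Cov}_Q\,\psi\|,\qquad \mathrm{SNR}=\Delta^2/\sigma^2,$$
with $0/0=0$. We also measure how much $k$-means can gain by splitting a single cluster:
$$\kappa(P)=\max_{B:\ \mathbb P_P(B)>0}\frac{\|\mathbb E_P[(\psi-m_P)1_B]\|^2}{\mathbb P_P(B)},\qquad \kappa=\kappa(P)\vee\kappa(Q).$$
Here $B$ ranges over sets of trajectories. By Cauchy–Schwarz, $\kappa\le\sigma^2$.

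*Stage I with $\psi$* means the known-$K$ branch of Algorithm 1 of Lee et al., with $\psi$ as the embedding. It projects the embedded points on their top two singular directions and solves $2$-means exactly. The quantities above govern its behaviour (see Appendix B).

**Proposition 2.2.** *Fix $\psi$, and let $\rho$ be the diameter of its range.*

*(a) Stage I satisfies $\mathbb E[E_T]/T\le C(\sigma^2+\rho^2\log(m)/T)/\Delta^2$.*

*(b) Suppose that $\kappa>0$, $\Delta^2\le\varepsilon\kappa$ and $T\ge\rho^2/(\varepsilon\kappa)$. Then $\mathbb P(E_T\le T/16)$ is at most $C\varepsilon$ for $2$-means on the embedded points, and at most $C\varepsilon\log T$ for Stage I.*

## 3 LOWER BOUND FOR ALL EMBEDDINGS

**Theorem 3.1 (Embedding Lower Bound).** *Let $\tau\ge10$, $D\le2^{-10}$ and $r\ge0$, and suppose that*
$$\zeta:=\sqrt{r+1}\;\frac{HD+\tau}{S+\tau\sqrt S}\le c_0 .$$
*There is a prior on $\mathcal C(S,\tau,D)$ such that, for every $r$-calibrated embedding and every $\varepsilon\in(0,1]$,*
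$$\mathbb P(\mathrm{SNR}>\varepsilon)\le\mathbb P(\Delta^2>\varepsilon\kappa)\le C\sqrt{\zeta/\varepsilon}.$$
*The probability is over the instance, the pilots and the seed.*

*Proof sketch.* Both chains make about $n$ excursions from a hub, each to one of $d$ cells. The cells are transitions ($d\asymp S^2$, $n\asymp HD$) or traps ($d\asymp S$, $n\asymp HD/\tau$). The chains differ on many rarely visited cells. They agree on a random set of *decoy* cells, which are visited more often, but still seldom enough that one trajectory cannot recognize them.

By a Poincaré inequality, an embedding that separates the chains must react to individual rare cells. By exchangeability it also reacts to decoys, and this creates noise. The main difficulty is that the scale of an arbitrary $\psi$ can vary without bound across instances, so a comparison of expectations is not enough. We handle this with concentration of measure and a rank argument. The full proof is in Appendix A. ∎

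**Remark 1 (Origins of the ideas).** Masking light elements by heavy ones comes from closeness testing (Batu et al., 2013). Paired perturbations are used as in Paninski (2008). Poincaré inequalities on the cube as obstructions to Hilbert embeddings go back to Enflo (1969).

**Consequences for clustering.** As $\zeta\to0$, Theorem 3.1 and Proposition 2.2(b) show that $2$-means misclassifies a constant fraction of trajectories, with probability tending to one, whenever $T$ is large enough. The same holds for Stage I when, in addition, $\varepsilon\log T\to0$ for some $\varepsilon\gg\zeta$.

The usual perturbation analysis fails for *every* $T$. Let $\widehat W$ be the data matrix. Let $W$ be any deterministic matrix whose rows are constant on each cluster, with the two rows at distance $\Delta_W$. If $\beta$ is the larger distance from one of these rows to its cluster mean, then $\mathbb E\|\widehat W-W\|^2\ge\frac T2(\sigma^2\vee\beta^2)$ and $\Delta_W\le\Delta+2\beta$. Thus $\mathrm{SNR}\le1$ forces the standard error bound $\|\widehat W-W\|^2/\Delta_W^2$ to have mean at least $T/18$.

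## 4 MATCHING EMBEDDINGS

Throughout this section, $(P,Q)\in\mathcal C(S,\tau,D)$ is arbitrary and $A\ge1$. For a pair of states $e=(s,s')$, let $N_e$ count the transitions $s\to s'$ in the trajectory.

### 4.1 No Calibration

**Embedding Design.** Taking square roots of counts stabilizes their variance (Anscombe, 1948). However, $\mathbb E\sqrt{N_e}$ also depends on whether visits come in bursts, and this bias could cancel the signal. We therefore give each dyadic range of the count its own coordinate.

**Definition 4.1 (Dyadic Count Embedding).** Let $\mathbf e_0,\mathbf e_1,\dots$ be orthonormal vectors and let $j(i)=\lfloor\log_2i\rfloor$. Define
$$\Gamma(N)=\sum_{i=1}^N2^{-j(i)/2}\,\mathbf e_{j(i)},\qquad \psi_{\rm dy}=(\Gamma(N_e))_{e\in[S]^2}.$$

The increments of $\Gamma$ are comparable to those of the square root, and each truncated count $N\wedge(2^J-1)$ is a linear function of $\Gamma(N)$. Also $\|\Gamma(N)\|^2\le N$, so $\rho^2\le2H$.

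**Theoretical Analysis.**

**Theorem 4.2 (Dyadic Count Embedding).** *The embedding $\psi_{\rm dy}$ satisfies*
$$\sigma^2\le400\tau,\qquad \Delta^2\gtrsim\frac{(HD)^2}{HD+S^2+S\tau}.$$
*In particular, $\mathrm{SNR}\ge A$ whenever $HD\ge CA(S\sqrt\tau+\tau\sqrt S)$.*

The proof is in Appendix C.

### 4.2 Calibration on Pilot Trajectories

**Embedding Design.** Let $L$ be the smallest odd integer above $C\log(SH)$, and let $h=\lfloor(H-1)/(2L)\rfloor$. Inside a trajectory, mark $L$ *segments* of $h$ transitions each, separated by gaps of $h$ transitions.

With one pilot per chain, compute for each pilot and each state $s$ the median number of departures from $s$ in a segment. Let $k_s$ be the smaller of the two medians. Define $\psi_{\rm tr}$ like $\psi_{\rm dy}$, but count only the first $k_s$ departures from each $s$. Set
$$\psi_1=\tau^{-1/2}\psi_{\rm dy}\oplus\psi_{\rm tr}.$$

With $r\ge L$ pilots per chain, let $\hat\lambda_e$ and $\hat\lambda'_e$ be the averages of $N_e$ over the pilots of $P$ and of $Q$. Set
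$$\psi_r=\big(N_e/\sqrt{\hat\mu_e}\big)_e,\qquad \hat\mu_e=\hat\lambda_e+\hat\lambda'_e+\tau L/r.$$
This is the frequency normalization familiar from spectral clustering of graphs with skewed degrees (Dasgupta et al., 2004). Neither construction uses the pilots' labels.

**Theoretical Analysis.**

**Theorem 4.3 (Calibrated Embeddings).** *With probability at least $0.99$ over the pilots, $\mathrm{SNR}\ge A$ holds*

*(a) for $\psi_1$, if $HD\ge CA(SL+\tau\sqrt S)$ and $H\ge C\tau L^2$;*

*(b) for $\psi_r$ with $r\ge L$, if $HD\ge CA\,\tau(1+S\sqrt{L/r})$.*

*Proof sketch.* In (a), truncation fixes the sample size in each row, which removes the factor $\tau$ from the noise. It can lose signal in rows that are visited in bursts. A burst needs transitions after which the chain tends to return, and there are only $O(S\tau)$ of these. On so few transitions, $\psi_{\rm dy}$ is already optimal. The full proof is in Appendix D. ∎

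## 5 DISCUSSIONS

**(1) The Optimal Trajectory Length.** Fix a constant $A\ge1$. Let $H_r^\star$ be the least $H$ at which some $r$-calibrated embedding has $\mathrm{SNR}\ge A$ with probability at least $0.99$ on every instance. For large $S$, $\tau\ge10$ and $D\le2^{-10}$, the three theorems give the following.

| Pilots per chain | Mixing time | $D\cdot H_r^\star$ |
|---|---|---|
| $r=0$ | $\tau=O(1)$ | $\Theta(S)$ |
| $r=0$ | $\tau\gtrsim S$ | $\Theta(\tau\sqrt S)$ |
| $r=1$ | any | $\widetilde\Theta(S+\tau\sqrt S)$ |
| $r\le c_0S^2/\tau^2$ | $\tau=O(1)$ | $\widetilde\Theta(S/\sqrt{r+1})$ |

For fast-mixing chains, removing the polynomial dependence on $S$ therefore requires fitting the embedding to about $S^2$ trajectories.

**(2) Comparison with Lee et al. (2026).** On their cyclic-bump instances, $\Delta_W^2\asymp\mathcal D_\pi/S$, so their Stage I guarantee needs $H\gtrsim S^2/\mathcal D_\pi$. Theorem 4.2 and Proposition 2.2(a) reduce this to $S/\mathcal D_\pi$ for all fast-mixing instances in our class, once $T$ is polynomially large. Their guarantee has no such requirement on $T$. Theorem 3.1 shows that no other fixed embedding improves the signal-to-noise threshold further. A polynomial dependence on $S$ is thus intrinsic to fixed embeddings. By Theorem 4.3(b), it disappears when the embedding is fitted to enough data.

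**(3) What Remains Open.** For $r=0$ and $1\ll\tau\ll S$, our bounds differ by a factor of order $\min\{\sqrt\tau,\sqrt{S/\tau}\}\le S^{1/4}$. We prove failure of the algorithms themselves, as opposed to their perturbation analysis, only in the range of $T$ given by Proposition 2.2(b). Finally, the lower bound does not cover methods that adapt their representation to the whole data set, such as iterated likelihood refinement.

## 6 CONCLUSION

An embedding that is fixed in advance, or tuned on boundedly many trajectories, needs length of order $(S+\tau\sqrt S)/D$ in the worst case. One pilot trajectory per chain suffices to attain this up to logarithms. Further gains for Stage I require a representation learned from many trajectories.

## A PROOF OF THEOREM 3.1 – EMBEDDING LOWER BOUND

We first record a property of $\kappa$. Let $g$ be a random variable and $E$ an event, on any probability space carrying a trajectory $X$ of $P$. If $|g|\le b\,1_E$, then
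$$\|\mathbb E[(\psi-m_P)g]\|\le2b\sqrt{\kappa(P)\,\mathbb P(E)}.\tag{1}$$
Indeed, for $g\ge0$ write $\varphi=\mathbb E[g\mid X]/b=\int_0^11\{\varphi>t\}\,dt$. The definition of $\kappa$ and Jensen's inequality give the bound $b\sqrt{\kappa(P)\mathbb E\varphi}$. For general $g$, treat the positive and negative parts separately.

### A.1 Construction

There are $d$ *cells* $c\in[d]$, each with two *symbols* $(c,u)$, $u=\pm1$. Put $M=\lceil\sqrt{d(r+1)}\rceil$. A chain has three parameters:

- a vector $\theta\in[-1,1]^d$;
- a decoy set $Z\subset[d]$ of size $M$;
- a sign $a(c,u)=\pm1$ for each symbol.

A *draw* consists of a type and a symbol. It is *light* with symbol $(c,u)$ with probability $(1+u\theta_c)/(4d)$. For $c\in Z$, it is *heavy* with symbol $(c,u)$ with probability $1/(4M)$. Let $q$ be the resulting law of the symbol. The symbol $(c,u)$ *emits* independent bits $y=\pm1$ with mean $a(c,u)/2$. Put $\omega=2^9D\le1/2$.

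**Fast chain, used if $\tau\le\sqrt S$.** Let $d_0=\lfloor(S-1)/5\rfloor$ and $d=d_0^2$, and write cells as $c=(i,j)\in[d_0]^2$. The states are a hub $o$, the indices $i$, and the triples $(j,u,y)$. At $o$ the chain stays with probability $1-\omega$. Otherwise it draws a symbol $((i,j),u)$, emits a bit $y$, and follows the path
$$o\to i\to(j,u,y)\to o.$$
This is a Markov chain, whose row at $i$ is the conditional law of $(j,u,y)$ given $i$. From any state it is at $o$ two steps later with probability at least $1/4$. Since $(3/4)^5<1/4$, its mixing time is at most $10$. Put $n=1+H\omega$.

**Slow chain, used if $\tau>\sqrt S$.** Let $d=\lfloor(S-1)/4\rfloor$ and $\ell=\tau/2$. The states are $o$ and the triples $(c,u,y)$. At $o$ the chain stays with probability $1-\omega/\ell$. Otherwise it draws $(c,u)$, emits $y$, and moves to $(c,u,y)$. From there it returns to $o$ with probability $1/\ell$, and otherwise emits a new bit $y'$ and moves to $(c,u,y')$. Every step leads to $o$ with probability at least $1/\ell$, so the mixing time is at most $\tau$. Put $n=1+H\omega/\ell$.

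In both cases, unused states become copies of $o$, and each visit to the hub picks a copy uniformly.

A stationary trajectory can be generated by first sampling the timing of its excursions from $o$, whose law is free of the parameters. One then makes an independent draw for each of the $N$ excursions that meet $[H]$, and emits the bits. **The trajectory records the symbols but not their types.** At most one excursion is under way at time $1$. At each later time, a new one begins with conditional probability at most $\omega$ (fast chain) or $\omega/\ell$ (slow chain). Hence
$$\mathbb E[N(N-1)\cdots(N-j+1)]\le n^j\quad\text{for all }j.\tag{2}$$

Let $\delta=nM/d$. In both cases $\delta\le C\zeta$, so we may assume $\delta\le1/10$. Since $M^2\ge d(r+1)$ and $n\ge1$,
$$(r+1)n/M\le\delta,\qquad n^2/d\le\delta^2,\qquad M\le d/10,\qquad d\ge100.\tag{3}$$

**The prior.** Sample $\theta\in\{\pm\frac12\}^d$, $Z$ and $a$ uniformly and independently. Also sample independent $\xi_c\in\{-1,0,1\}$ with probabilities $\frac18,\frac34,\frac18$. Obtain $a'$ from $a$ by flipping the sign at the symbol $(c,-\xi_c)$, for each $c\notin Z$ with $\xi_c\neq0$. Let $P$ have parameters $(\theta,Z,a)$, and let $Q$ have parameters $(\theta,Z,a')$.

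The two chains differ only in their emission probabilities, which are $1/4$ or $3/4$. So condition 2 in the definition of $\mathcal C$ holds.

By Chebyshev's inequality, at least $d/16$ symbols are flipped with probability at least $1/2$. Their total $q$-mass is then at least $1/128$. A stationary transition emits a bit with probability at least $\omega/2$, and each emission from a flipped symbol contributes $\frac12\log3>\frac12$ to the divergence in either direction. So on this event $\mathcal D_\pi\ge\omega/512=D$.

The prior of the theorem is the above law conditioned on this event. Conditioning at most doubles probabilities, so we work with the unconditioned law.

### A.2 Conditioning on the Pilots

Let $R$ be the set of cells drawn in the pilots. Condition on the seed, on the pilots together with their draws, and on the restrictions of $\theta,\xi,a,1_Z$ to $R$. This fixes $\psi$.

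The likelihood of the pilots and their draws depends only on those restrictions. Outside $R$, therefore, $\theta$, $\xi$ and $a$ keep their prior laws, and $Z\setminus R$ is an independent uniform set of size $M-|Z\cap R|$. By (3), $\mathbb P(|R|>M/2)\le4rn/M\le4\delta$. From now on, assume $|R|\le M/2$.

Fix $a$ as well. Write $\mathbb E_{\theta,Z}$ for expectation over a new trajectory and its draws, and $\kappa(\theta,Z)$ for the corresponding value of $\kappa(P)$. Write $\mathbf E$ and $\mathbf P$ for averages over the coordinates of $\theta$ outside $R$. All chains in the prior have the same support. If $\psi$ is constant on it then $\Delta=0$, so we may assume that $\kappa(\theta,Z)>0$ throughout. Define
$$\nu(Z)=\min_{t>0}\frac{t}{\mathbf P(\kappa(\theta,Z)\le t)},\qquad\text{so that}\qquad \mathbf P\big(\kappa(\theta,Z)\le t\,\nu(Z)\big)\le t\quad(t>0).\tag{4}$$

Let $\mathcal G$ be the event that the light draws fall in distinct cells outside $R$. The cell of a light draw is uniform, so $p_0=\mathbb P(\mathcal G)$ is free of the parameters. By (2) and (3),
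$$1-p_0\le\frac{n|R|}{2d}+\frac{n^2}{8d}\le\delta .$$
For $\theta\in[-1,1]^d$, set
$$F(\theta,Z)=\mathbb E_{\theta,Z}[\psi\,1_{\mathcal G}].$$
This function is multilinear in $\theta$, because on $\mathcal G$ each cell receives at most one light draw. Write $\partial_cF$ for its derivative in $\theta_c$.

### A.3 Sensitivity to a Single Cell

For $c\notin R$ and $I\subset Z\setminus\{c\}$, let $E(Z,c,I)$ be the event that:

- $\mathcal G$ holds;
- exactly one draw falls in $c$, and it is heavy if $c\in Z$;
- every cell of $I$ receives a heavy draw.

Let $u^*$ be the sign $u$ of the draw in $c$, and let $\theta^0$ be $\theta$ with its $c$-th coordinate set to $0$. Define the following function of $\theta$:
$$J(Z,c,I)=\mathbb E_{\theta^0,Z}\big[\psi\,u^*\,1_{E(Z,c,I)}\big].$$
For $c\notin Z\cup R$, multilinearity gives $\partial_cF(\theta,Z)=J(Z,c,\emptyset)$.

**Lemma A.1.** *We have $\mathbf E\|J(Z,c,I)\|^2\le64\,\nu(Z)\,w\,4^{-|I|}$, where $w=n/(2M)$ if $c\in Z$ and $w=n/(2d)$ otherwise.*

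*Proof.* Let $t$ attain the minimum in (4), and let $\Theta=\{\theta':\kappa(\theta',Z)\le t\}$. Given $\theta$, let $\theta'$ be a nearest point of $\Theta$, at Hamming distance $\mathrm{dist}(\theta,\Theta)$. Abbreviate $E=E(Z,c,I)$. A change of measure gives $J=\mathbb E_{\theta',Z}[\psi g]$, where
$$g=u^*\,1_E\prod_{\text{light draws }(c',u)}\frac{1+u\theta^0_{c'}}{1+u\theta'_{c'}}.$$
Under $\theta^0$, the sign $u^*$ is uniform given $E$. Hence $\mathbb E_{\theta',Z}\,g=0$, and we may centre $\psi$.

Let $Y$ count the light draws in cells other than $c$ where $\theta$ and $\theta'$ differ. Then $|g|\le2\cdot3^Y1_E$. On $E\cap\{Y=j\}$ there are at least $j!$ ordered tuples of distinct draws consisting of the draw in $c$, one heavy draw in each cell of $I$, and $j$ such light draws. Put
$$p=w\Big(\frac n{2M}\Big)^{|I|}\le w4^{-|I|},\qquad x=\frac{n\,\mathrm{dist}(\theta,\Theta)}{2d}.$$
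By (2), $\mathbb P(E,\,Y=j)\le p\,x^j/j!$. Applying (1) for each $j$, and then Cauchy–Schwarz with weights $2^{-j}$, gives
$$\|J\|^2\le16\,tp\Big(\sum_{j\ge0}\frac{3^jx^{j/2}}{\sqrt{j!}}\Big)^2\le32\,tp\,e^{18x}.$$

For a nonempty subset $\Theta$ of a cube of dimension at most $d$, and any $\lambda\ge0$, Talagrand (1995, Proposition 2.1.1) gives
$$\mathbf E\,e^{\lambda\,\mathrm{dist}(\theta,\Theta)}\le e^{\lambda^2d/4}/\mathbf P(\Theta).$$
With $\lambda=9n/d$, (3) gives $e^{\lambda^2d/4}\le2$. Since $t/\mathbf P(\Theta)=\nu(Z)$, the lemma follows. ∎

**Lemma A.2.** *Averaging over $Z$,*
$$\mathbb E_Z\Big[\frac1{\nu(Z)}\sum_{c\notin Z\cup R}\mathbf E\|\partial_cF(\theta,Z)\|^2\Big]\le448\,\delta.$$

*Proof.* Fix $Z$ and $c\notin Z\cup R$. Write $Z-z+c$ for $(Z\setminus\{z\})\cup\{c\}$. Let $z_1,\dots,z_k$ be the elements $z\in Z\setminus R$ for which
$$\nu(Z-z+c)\le\nu(Z).$$
Split $E(Z,c,\emptyset)$ according to the first $z_i$ that receives no heavy draw, if there is one. We claim that this gives
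$$J(Z,c,\emptyset)=J(Z,c,\{z_1,\dots,z_k\})+\frac Md\sum_{i=1}^kJ\big(Z-z_i+c,\;c,\;\{z_1,\dots,z_{i-1}\}\big).\tag{5}$$
To see this, take an outcome in the $i$-th part and change the type of the draw in $c$ from light to heavy. This is a bijection onto the outcomes of $E(Z-z_i+c,c,\{z_1,\dots,z_{i-1}\})$ for the decoy set $Z-z_i+c$. It preserves the trajectory and $u^*$. In the probability of the outcome, it replaces one factor $1/(4d)$ by $1/(4M)$ and changes nothing else. This proves (5).

Apply Lemma A.1 and the triangle inequality in $L^2(\mathbf P)$ to (5). By the choice of the $z_i$,
$$\frac{\mathbf E\|\partial_cF(\theta,Z)\|^2}{\nu(Z)}\le64\Big(2^{-k}\sqrt{\frac n{2d}}+2\sqrt{\frac{nM}{2d^2}}\Big)^2\le\frac{64n}{d}\,4^{-k}+\frac{256nM}{d^2}.$$

Now let $Z$ be random and let $c$ be uniform outside $Z\cup R$. Given $Z'=Z\cup\{c\}$, the cell $c$ is uniform on $Z'\setminus R$, which has at least $M/2$ elements. Order these elements $z$ by increasing $\nu(Z'\setminus\{z\})$. If $c$ is the $i$-th of them, then $k\ge i-1$. Hence
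$$\mathbb E\,4^{-k}\le\frac2M\cdot\frac43\le\frac3M.$$
Summing over at most $d$ cells gives $192n/M+256nM/d\le448\delta$. ∎

### A.4 Both Means Are Close to a Common Point

Let $U=[d]\setminus(Z\cup R)$. Let $\tilde\theta$ equal $\xi$ on $U$ and $\theta$ elsewhere, and put
$$V=\|F(\theta,Z)-F(\tilde\theta,Z)\|^2.$$
Expand $F=\sum_{B\subset U}F_B\prod_{c\in B}\theta_c$, where $F_B$ depends only on $Z$ and the coordinates outside $U$. The variables $\theta_c$ and $\xi_c$, $c\in U$, are independent with mean $0$ and variance $1/4$. By orthogonality,
$$\mathbb E[V\mid Z]=2\sum_{B\ne\emptyset}4^{-|B|}\,\mathbf E\|F_B\|^2\le\frac12\sum_{c\in U}\mathbf E\|\partial_cF\|^2 .$$
So $\mathbb E[V/\nu(Z)]\le224\delta$ by Lemma A.2. By (4) and Markov's inequality, for every $t>0$,
$$\mathbb P\big(V>\varepsilon\kappa(P)/64\big)\le t+\frac{64\cdot224\,\delta}{\varepsilon t}.$$
Taking $t=\sqrt{\delta/\varepsilon}$ bounds this by $C\sqrt{\delta/\varepsilon}$.

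Define $x^*=F(\tilde\theta,Z)/p_0$. The case $g\ge0$ of (1) gives
$$\|m_P-F(\theta,Z)/p_0\|=\|\mathbb E_{\theta,Z}[(\psi-m_P)1_{\mathcal G^c}]\|/p_0\le2\sqrt{\delta\kappa(P)}.$$
Therefore $\|m_P-x^*\|^2\le8\delta\kappa(P)+8V$. We may assume $\delta\le\varepsilon/64$, since the theorem is trivial otherwise. Then, with probability at least $1-C\sqrt{\delta/\varepsilon}$,
$$\|m_P-x^*\|^2\le\varepsilon\kappa(P)/4.\tag{6}$$

The signs $a'$ are fixed on $R$. Outside $R$ they are uniform and independent of $(\theta,\xi,Z)$. So the same argument proves (6) for $Q$, with $x^*$ computed from $a'$.

Finally, $x^*$ is the same for $a$ and $a'$, because under $\tilde\theta$ and on $\mathcal G$ no flipped symbol is ever drawn. Indeed, cells of $Z$ contain no flipped symbol, and cells of $R\setminus Z$ receive no draw. For $c\in U$ with $\xi_c\ne0$, the flipped symbol $(c,-\xi_c)$ has probability $(1-\xi_c^2)/(4d)=0$.

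By the triangle inequality, $\Delta^2\le\varepsilon\kappa$ except with probability $4\delta+C\sqrt{\delta/\varepsilon}$. Since $\delta\le C\zeta$, the theorem follows. ∎

## B PROOF OF PROPOSITION 2.2 – SIGNAL, NOISE AND CLUSTERING

**(a)** This is the standard argument. Let $W=\mathbb E\widehat W$ and $\Xi=\widehat W-W$. Let $Y$ be the best rank-two approximation of $\widehat W$, and let $Y'$ be the $2$-means fit to $Y$. Since $W$ has only two distinct rows,
$$\|Y'-W\|_F^2\le4\|Y-W\|_F^2\le16\|Y-W\|^2\le64\|\Xi\|^2.$$
So at most $256\|\Xi\|^2/\Delta^2$ rows of $Y'$ are at distance $\Delta/2$ or more from the corresponding row of $W$. If there are fewer than $T/2$ such rows, all other rows are classified correctly. Since always $E_T\le T/2$, we get $E_T\le256\|\Xi\|^2/\Delta^2$.

For independent positive semidefinite $m\times m$ matrices $X_t$ with $\|X_t\|\le\rho^2$, Tropp (2015, Theorem 5.1.1) gives $\mathbb E\|\sum_tX_t\|\le2\|\sum_t\mathbb EX_t\|+\rho^2\log m$. Applied to the outer products of the rows of $\Xi$, this yields $\mathbb E\|\Xi\|^2\le2T\sigma^2+\rho^2\log m$.

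**(b)** Let $\bar\psi$ be the sample mean. For a nonempty proper subset $I\subset[T]$ with $\alpha=|I|/T$, put
$$v(I)=\frac1T\sum_{t\in I}(\psi(X_t)-\bar\psi),\qquad G(I)=\frac{\|v(I)\|^2}{\alpha(1-\alpha)}.$$
The $2$-means partition maximizes $G$. Call the maximum $G^*$, so that $\|v(I)\|\le\sqrt{G^*|I|/T}$ for every $I$.

Let $I_0$ be a true cluster and let $\hat\Delta=4\|v(I_0)\|$ be the distance between the two empirical cluster means. Suppose an optimal set $I^*$ has $|I^*\triangle I_0|\le T/16$. Since $v(I^*)=v(I_0)+v(I^*\setminus I_0)-v(I_0\setminus I^*)$,
$$\sqrt{63G^*/256}\le\|v(I^*)\|\le\hat\Delta/4+\sqrt{G^*/8},\qquad\text{so}\qquad\hat\Delta^2\ge G^*/4.\tag{7}$$
On the other hand, $\mathbb E\hat\Delta^2\le\Delta^2+4\rho^2/T\le5\varepsilon\kappa$.

We next bound $G^*$ from below. Say $\kappa=\kappa(P)$ is attained at a set $B$ of probability $\beta$. Then $\|\mathbb E_P[\psi\mid B]-m_P\|^2=\kappa/\beta\le\rho^2$, so $T\beta\ge1/\varepsilon$. Let $I$ index the trajectories of $P$ that lie in $B$. By Chebyshev's inequality, $|I|\ge T\beta/4$ with probability at least $1-8\varepsilon$.

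Given this, the average of $\psi$ over $I$ has mean squared distance at most $4\varepsilon\kappa/\beta$ from $\mathbb E_P[\psi\mid B]$. Also $\mathbb E\|\bar\psi-m_P\|^2\le2\varepsilon\kappa$. So with probability at least $1-C\varepsilon$, that average is at distance at least $\frac12\sqrt{\kappa/\beta}$ from $\bar\psi$. Then $G^*\ge G(I)\ge\kappa/16$. Markov's inequality and (7) now prove the claim for $2$-means.

For Stage I, let $\Pi$ be the projection and $\hat\Sigma$ the sample covariance. Among rank-two projections, $\Pi$ maximizes $\mathrm{tr}\,\Pi(\hat\Sigma+\bar\psi\bar\psi^\top)$. Comparing with a plane that contains $\bar\psi$ and a top eigenvector of $\hat\Sigma$ gives
$$\mathrm{tr}\,\Pi\hat\Sigma\ge\|\hat\Sigma\|\ge G^*,$$
where the last step is Cauchy–Schwarz. So one projected coordinate has sample variance at least $G^*/2$.

Let $G^*_\Pi$ be the maximum of $G$ after projection. After centring that coordinate, its $k$-th largest positive value $y$ satisfies $ky/T\le\sqrt{G_\Pi^*k/T}$, and the same holds for negative values. Summing over $k$ bounds the variance by $2G_\Pi^*(1+\log T)$. Thus $G^*_\Pi\ge G^*/(4+4\log T)$. Projection does not increase $\hat\Delta$, so (7) for the projected points completes the proof. ∎

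## C PROOF OF THEOREM 4.2 – DYADIC COUNT EMBEDDING

We use two standard consequences of the mixing assumption: $\mathrm{TV}(P^\tau(s,\cdot),P^\tau(s',\cdot))\le1/2$ and $\mathrm{TV}(P^j(s,\cdot),\pi_P)\le2^{-\lfloor j/\tau\rfloor}$. Let $e_i(x)$ denote the $i$-th transition of a trajectory $x$.

### C.1 Noise

The next lemma is a variance version of the coupling arguments of Samson (2000) and Paulin (2015).

**Lemma C.1.** *Suppose that $f(x)-f(y)\le\sum_i\alpha_i(x)1\{e_i(x)\ne e_i(y)\}$ for all $x,y$, with $\alpha_i\ge0$. Then $\mathrm{Var}\,f\le25\tau\,\mathbb E\sum_i\alpha_i^2$.*

*Proof.* Cut the transitions into blocks of length $\tau$. Let $A_b$ be the sum of $\alpha_i(X)$ over block $b$, so that $\sum_bA_b^2\le\tau\sum_i\alpha_i^2$.

Fix $b$. Let $Y$ be a copy of $X$ that agrees with it before block $b$ and is conditionally independent of it in block $b$. In each later block, couple the endpoints maximally, and keep the two chains equal once they meet. Let $\mathcal F$ be generated by the first $b$ blocks of both chains. Given $\mathcal F$, they differ in block $b+j$ with probability at most $2^{1-j}$. By Cauchy–Schwarz,
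$$\mathbb E[f(X)-f(Y)\mid\mathcal F]\le\sum_{j\ge0}2^{(1-j)/2}\,\mathbb E[A_{b+j}^2\mid\mathcal F]^{1/2}.$$
The $b$-th increment of the Doob martingale of $f$ has second moment $\mathbb E\big(\mathbb E[f(X)-f(Y)\mid\mathcal F]\big)_+^2$. Since $\sum_j2^{(1-j)/2}<5$, this is at most $5\sum_j2^{(1-j)/2}\,\mathbb EA_{b+j}^2$. Summing over $b$ proves the lemma. ∎

Let $f=\langle v,\psi_{\rm dy}\rangle$, where $v=(v_e)_e$ has nonnegative coordinates. The $i$-th occurrence of $e$ adds between $0$ and $\|v_e\|\sqrt{2/i}$ to $f$. For $N>N'$ we have $\sum_{N'<i\le N}i^{-1/2}\le2(N-N')/\sqrt N$. So the hypothesis of the lemma holds with
$$\alpha_i(x)=\frac{2\sqrt2\,\|v_e\|}{\sqrt{N_e(x)}}\quad\text{for }e=e_i(x),\qquad\text{and}\qquad\sum_i\alpha_i^2\le8\|v\|^2 .\tag{8}$$
Splitting a general $v$ into its positive and negative parts costs a factor of $2$. Hence $\sigma^2\le400\tau$.

### C.2 Signal

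**Lemma C.2.** *For $e$ in a finite set, let $N_e,N'_e$ be nonnegative integer variables with means $\lambda_e,\lambda'_e$ and variances at most $b_e\lambda_e,b_e\lambda'_e$, where $b_e\ge1$. Put $x_e=(\sqrt{\lambda_e}-\sqrt{\lambda'_e})^2$ and $X=\sum_ex_e$. Then*
$$\sum_e\|\mathbb E\Gamma(N_e)-\mathbb E\Gamma(N'_e)\|^2\ge\frac{X^2}{6(X+\sum_eb_e)}.$$

*Proof.* Fix $e$, drop the index, and say $g=\lambda-\lambda'>0$. Let $t_0=\lambda+b\lambda/g\ge1$, and choose $t=2^J-1$ in $[t_0,3t_0]$. Since $(y-z)_+\le y^2/(4z)$ for $z>0$,
$$\mathbb E(N-t)_+\le\frac{b\lambda}{4(t-\lambda)}\le\frac g4,\qquad\text{so}\qquad \mathbb E(N\wedge t)-\mathbb E(N'\wedge t)\ge\frac{3g}4.$$
Now $N\wedge t=\langle w,\Gamma(N)\rangle$ for $w=\sum_{j<J}2^{j/2}\mathbf e_j$, and $\|w\|^2=t$. Using $x\le g^2/\lambda$ and $x\le g$,
$$\|\mathbb E\Gamma(N)-\mathbb E\Gamma(N')\|^2\ge\frac{g^2}{6\lambda(1+b/g)}\ge\frac{x^2}{6(x+b)}.$$
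Sum over $e$ and apply Cauchy–Schwarz. ∎

To bound the variances, define
$$G_P(s',s)=\sum_{j\ge0}\big(P^j(s',s)-\pi_P(s)\big)_+,\qquad\text{so that}\qquad\sum_sG_P(s',s)\le2\tau.\tag{9}$$
Let $U$ count the transitions from $s$ into a set $B$ along a stationary path. The indicators of such transitions at lag $j\ge1$ have covariance
$$\sum_{s'\in B}\pi_P(s)P(s,s')\big(P^{j-1}(s',s)-\pi_P(s)\big)P(s,B).$$
Therefore
$$\mathrm{Var}\,U\le\mathbb EU\cdot\Big(1+2P(s,B)\max_{s'\in B}G_P(s',s)\Big).\tag{10}$$
So Lemma C.2 applies to the transition counts with $\lambda_e=\mathbb E_PN_e$, $\lambda_e'=\mathbb E_QN_e$ and $b_e=1+4\tau(P(e)+Q(e))$. For any set $\mathcal E$ of transitions,
$$\sum_{e\in\mathcal E}b_e\le|\mathcal E|+8S\tau.\tag{11}$$

Let $y_s=\pi_P(s)\|\sqrt{P(s,\cdot)}-\sqrt{Q(s,\cdot)}\|^2$. For distributions with $p\le3q$ we have $\mathrm{KL}(p,q)\le\chi^2(p,q)\le8\|\sqrt p-\sqrt q\|^2$. For unit vectors $v,v'$ and $t,t'\ge0$ we have $t\|v-v'\|\le2\|tv-t'v'\|$. These two facts give
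$$\sum_sy_s\ge\frac D8,\qquad\sum_{s'}x_{(s,s')}\ge\frac{(H-1)\,y_s}4.\tag{12}$$
Hence $X\ge HD/64$. Lemma C.2 and (11) give the stated bound on $\Delta^2$. ∎

## D PROOF OF THEOREM 4.3 – CALIBRATED EMBEDDINGS

### D.1 One Pilot per Chain

Since $h\ge\tau L$, the $L$ segments of a trajectory are within total variation $L2^{-L}$ of independent stationary segments. Let $V_s$ be the number of departures from $s$ in one such segment.

**Regular states.** Call a transition $(s,s')$ *returning* if $G_P(s',s)>1$ or $G_Q(s',s)>1$. By (9), there are at most $4S\tau$ returning transitions. Let $B_s$ be the set of $s'$ for which $(s,s')$ is not returning. Call $s$ *regular* if $h\,\pi_P(s)P(s,B_s)\ge9\cdot128$.

Fix a regular $s$ and either chain. Let $\pi$ be its stationary law and $p$ its probability of moving from $s$ into $B_s$. The number $U$ of such moves in a segment has mean $\mu\ge128$, and variance at most $3\mu$ by (10). The difference $U-pV_s$ is a sum of martingale differences with variance at most $\mu$. So $pV_s$ has mean $\mu$ and variance at most $8\mu$. Chebyshev's inequality gives
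$$\mathbb P\big(V_s\ge h\pi(s)/2\big)\ge3/4.$$

**The good event.** For each chain and state, let $q_s$ be the largest integer with $\mathbb P(V_s\ge q_s)\ge1/4$. Apply Hoeffding's inequality to the medians and take a union bound. With probability at least $1-4S(e^{-L/8}+L2^{-L})\ge0.99$, both of the following hold:

- $k_s\le q_s$ for both chains and all $s$;
- $k_s\ge h\pi_P(s)/6$ for all regular $s$.

Fix such pilots.

**Noise.** Generate a new trajectory from independent lists of i.i.d. successors, one list per state (Billingsley, 1961). Let $\psi_{\rm id}$ be the dyadic embedding of the counts among the first $k_s$ entries of each list. Then $\psi_{\rm tr}=\psi_{\rm id}$ unless some state $s$ has fewer than $k_s$ departures. As $k_s\le q_s$, this has probability at most $S((3/4)^L+L2^{-L})\le1/H$.

A median of nonnegative numbers is at most twice their mean, so $\sum_sk_s\le2h\le H$. Coordinatewise $0\le\psi_{\rm tr}\le\psi_{\rm id}$, and $\|\psi_{\rm id}\|^2\le H$. Hence, under both chains,
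$$\mathbb E\|\psi_{\rm tr}-\psi_{\rm id}\|^2\le1.\tag{13}$$
The list entries are independent, so (8) and the Efron–Stein inequality give $\|\mathrm{Cov}\,\psi_{\rm id}\|\le16$. By (13) and Theorem 4.2, $\psi_1$ has $\sigma^2\le25+400$.

**Signal.** By (12), either the regular states or the other states carry at least $D/16$ of $\sum_sy_s$.

In the first case, apply Lemma C.2 to the binomial counts in $\psi_{\rm id}$, with $b_e=1$. Here $X\ge hD/96\gtrsim HD/L$, so the squared distance between the means of $\psi_{\rm id}$ is at least of order
$$\min\{HD/L,\ (HD)^2/(SL)^2\}.$$
By (13), passing to $\psi_{\rm tr}$ lowers the distance by at most $2$.

In the second case, (12) shows that the transitions leaving non-regular states have $\sum x_e\ge(H-1)D/64$. Since $x_e\le\lambda_e+\lambda_e'\le10\lambda_e$, the non-returning ones among them contribute $O(SH/h)=O(SL)$. So the returning transitions have $\sum x_e\gtrsim HD$, and $\sum b_e\le12S\tau$ by (11). By Lemma C.2, the squared distance between the means of $\tau^{-1/2}\psi_{\rm dy}$ is at least of order
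$$\min\{HD/\tau,\ (HD)^2/(S\tau^2)\}.$$

In both cases $\Delta^2\ge425A$ once $C$ is large enough. ∎

### D.2 Many Pilots

Put $t=\tau L/r$. For $r$ i.i.d. nonnegative variables distributed as $N$, with mean $\lambda$, the sample mean is below $\lambda/2$ with probability at most $\exp(-r\lambda^2/(8\,\mathbb EN^2))$ (Maurer, 2003). By (10), $\mathbb E_PN_e^2\le\lambda_e^2+5\tau\lambda_e$. So for $\lambda_e\ge t$ this probability is at most $e^{-L/48}$, and likewise for $Q$.

With probability at least $0.995$, therefore, $\hat\mu_e\ge(\lambda_e\vee\lambda'_e)/2$ for all $e$. Apply Lemma C.1 to $\langle v,\psi_r\rangle$ with $\alpha_i=v_{e_i}/\sqrt{\hat\mu_{e_i}}$ for $v\ge0$, and split general $v$ by sign. This gives $\sigma^2\le100\tau$.

Let $g_e=(\lambda_e-\lambda'_e)^2$ and $\mu_e=\mathbb E\hat\mu_e=\lambda_e+\lambda_e'+t$. By Cauchy–Schwarz and Markov's inequality, with probability at least $0.995$,
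$$\Delta^2=\sum_e\frac{g_e}{\hat\mu_e}\ge\frac{(\sum_eg_e/\mu_e)^2}{\sum_eg_e\hat\mu_e/\mu_e^2}\ge\frac1{200}\sum_e\frac{g_e}{\mu_e}.$$
Since $g_e\ge x_e(\lambda_e+\lambda'_e)$ and $\lambda_e+\lambda'_e\ge x_e$, we have $g_e/\mu_e\ge x_e^2/(x_e+t)$. Thus $\Delta^2\gtrsim X^2/(X+S^2t)$, where $X\ge HD/64$ by (12). It follows that
$$\mathrm{SNR}\gtrsim\min\Big\{\frac{HD}\tau,\ \frac{r\,(HD)^2}{S^2\tau^2L}\Big\},$$
which proves (b). ∎
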